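# Projected Gradient Descent for Ill-Conditioned Matrix Completion: Global Convergence from a Flat Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Projected Gradient Descent (PGD) for rank-constrained matrix completion, also called Singular Value Projection. Jain, Meka and Dhillon conjectured that it recovers a $\mu$-incoherent $d$-by-$d$ matrix of rank $r$ from $O(\mu^2r^2d\log d)$ entries, whatever the condition number $\kappa$. The known guarantees for this iteration, starting with that of Ding and Chen, need a number of entries polynomial in $\kappa$.

We show that the dependence becomes polylogarithmic when PGD is started from a large incoherent matrix instead of zero. With the conjectured step size, $O(\mu r^2d\log d\cdot\log(2r)\log^6(2\kappa))$ entries give linear convergence in the operator and infinity norms. Apart from its scale, the start carries no information about the unknown matrix. The iteration uses no sample splitting, regularization, thresholding or rank schedule. If the rank is overestimated or $\kappa$ is arbitrary, relative accuracy $\varepsilon$ is reached under the same bound with $1/\varepsilon$ in place of $\kappa$.

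## 1 Introduction

In matrix completion we observe a rank-$r$ matrix $M^*$ on a random set $\Omega$ of entries, each present with probability $p$, and we want the remaining entries. Let $\Pi_\Omega$ set the unobserved entries to zero. The most direct formulation is

$$\text{minimize }\ \tfrac12\|\Pi_\Omega(X-M^*)\|_F^2\quad\text{subject to }\ \operatorname{rank}(X)\le r,$$

and the most direct algorithm for it is PGD [8]:

$$M^{t+1}=\mathcal P_r\big(M^t-\eta\,\Pi_\Omega(M^t-M^*)\big),\qquad t=0,1,\dots\tag{1}$$

Here $\mathcal P_r$ returns a best rank-$r$ approximation, with ties broken arbitrarily.

Jain, Meka and Dhillon [8] conjectured a guarantee for (1) that involves only the dimension, the rank and the incoherence. Ding and Chen [4] gave the first convergence proof, by a leave-one-out argument. It requires $p\gtrsim\kappa^6\mu^4r^6\log d/d$, so it gives the conjectured behavior only for well-conditioned matrices. Guarantees with little or no dependence on $\kappa$ have come from other algorithms, which either solve a convex program or treat the scales of the spectrum one at a time.

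### 1.1 Our contributions

We show that (1) handles the scales of the spectrum by itself, provided that it starts from a large matrix.

**An exponential improvement in the condition number.** Take $\eta=\alpha/p$ for any fixed $\alpha\in(0,1)$. Let $M^0$ be a random incoherent matrix whose $r$ singular values are of order $\|M^*\|_{op}$. Then PGD converges linearly once $p\gtrsim\mu r^2\log d/d$, up to logarithmic factors in $r$ and $\kappa$ (Theorem 1).

**Global convergence.** In the positive semidefinite model of [4], the start need not be random. Any fixed incoherent rank-$r$ projector works after scaling, even one orthogonal to $M^*$ (Theorem 2).

**No spectral assumption.** If we only know that $\operatorname{rank}(M^*)\le r$, PGD reaches relative error $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations. The sample size is polylogarithmic in $1/\varepsilon$ and does not involve the singular values.

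### 1.2 Discussion

The directions of $M^0$ act as placeholders. They shrink at the same rate as the error, so they stay above the sampling noise, which is a small multiple of the error. The projection therefore never selects a direction made of noise. A placeholder is dropped only when a direction of $M^*$ is large enough to replace it.

During such a replacement, the $r$-th and $(r+1)$-th singular values can coincide. The iterates are then discontinuous in the data, and cannot be compared with a leave-one-out sequence through the Davis–Kahan theorem. We use instead a bound that holds for all possible outcomes of the projections.

Our results do not prove the conjecture as stated, since we change the start and lose logarithmic factors. The factor $r^2$ matches the conjecture, but exceeds the information-theoretic limit [3] by a factor $r$.

**Paper organization.** Section 2 reviews related work and Section 3 states the results. Section 4 describes the technique. Sections 5 and 6 contain the proofs, with technical lemmas proved in the appendices.

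## 2 Related work and comparison

For PGD started at zero, Wang and Wei [16] sharpened the analysis of [4]. The best bound recorded in [2, Table 1] is $p\gtrsim\kappa^4\mu^2r^2\log d/d$. From zero, the first iterate is a multiple of the usual spectral estimator. Cai, Lu and You [2, Theorem 3.4] show that this estimator can need $p\gtrsim\kappa^2\mu r/d$ to come within $\sigma_r(M^*)/2$ of $M^*$ in their row-sensitive norm. An analysis that needs an accurate first iterate thus cannot avoid a power of $\kappa$.

Other algorithms do avoid it. Hardt and Wootters [5] use deflation, and Jain and Netrapalli [9] raise the rank in stages, both with fresh samples. Cai, Lu and You [2] use a multiscale initialization. Hariri [7] attains the optimal rate $\mu r\log d/d$ with a smooth spectral cutoff that decreases over time, and Section 1.8 there describes the difficulties caused by a hard cutoff. Nuclear norm minimization also attains the optimal rate [6, 17]. The bounds of [2, 6, 7, 17] depend on $r$ better than ours, but none of these results applies to (1).

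Convergence from an uninformative start is known for factored gradient descent with small initialization, in the rank-one case [10] and in the symmetric case with polynomial dependence on $\kappa$ [11]. Our start is large, and our result covers rectangular matrices.

Moment expansions in matrix completion go back to Candès and Tao [3], and Hariri [7] uses bounds on nested products with the mask to reuse samples. Our Lemma 3 belongs to this line. Its treatment of sums over partitions follows ideas of Pisier [13] and of Mingo and Speicher [12]. Flattening a tensor into a matrix is a standard device for matrix chaos [1]. We combine these tools so that the coefficients inside the nested products may depend arbitrarily on $\Omega$.

## 3 Problem setup and main theorems

**Notations.** We write $\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_{nuc}$ for the operator, Frobenius and nuclear norms. The largest absolute entry of $Z$ is $\|Z\|_\infty$, its $i$-th row is $Z_{i\cdot}$, and its largest row norm is $\|Z\|_{2,\infty}$. We set $\sigma_i=\sigma_i(M^*)$ and $\kappa=\sigma_1/\sigma_r$. The constants $c,C>0$ depend at most on $\alpha$ and may change between occurrences.

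### 3.1 Matrix completion setup

Let $M^*=U\Sigma V^\top\in\mathbb R^{d_1\times d_2}$ be a compact SVD, of rank at most $r$, where $r\le d:=\min\{d_1,d_2\}$.

**Definition 1 (Incoherence).** For $\mu\ge1$, the matrix $M^*$ is $\mu$-incoherent if $\|U\|_{2,\infty}^2\le\mu r/d_1$ and $\|V\|_{2,\infty}^2\le\mu r/d_2$.

We assume this throughout, and use the two models of [4].

**Model 1 (MC).** Each entry is observed independently with probability $p\in(0,1]$. We set $n=d_1+d_2$.

**Model 2 (SMC).** The matrix $M^*$ is positive semidefinite and $\Omega$ is symmetric. The entries on and above the diagonal are observed independently with probability $p$. We set $n=d\ge2$.

*With high probability* (w.h.p.) means with probability at least $1-n^{-9}$.

### 3.2 Analysis of projected gradient descent

The following paraphrases the conjecture in [8], which is posed under a stronger, entrywise form of incoherence.

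**Conjecture 1.** Fix $\delta\in(0,1/3]$. If $p\ge C\mu^2r^2\log n/(\delta^2d)$, then w.h.p. PGD with $M^0=0$ and $\eta=1/((1+\delta)p)$ converges linearly to $M^*$.

We fix $\alpha\in(0,1)$ and take $\eta=\alpha/p$, which covers these step sizes.

**Definition 2 (Flat start).** Split the $d_1$ row indices into $r$ groups whose sizes differ by at most one. Let the $j$-th column of $U_0\in\mathbb R^{d_1\times r}$ be a unit vector supported on group $j$, with entries of equal magnitude and independent uniform signs. Under MC, construct $V_0\in\mathbb R^{d_2\times r}$ in the same way. Under SMC, set $V_0=U_0$. The flat start is

$$M^0=\lambda\,U_0V_0^\top,\qquad\lambda=2p^{-1}\|\Pi_\Omega(M^*)\|_{op}.$$

**Theorem 1.** *Under MC, suppose that $M^*$ has rank $r$ and*

$$p\ge C_0\,\frac{\mu r^2\log n}{d}\,\log(2r)\log^6(2\kappa),$$

*where $C_0$ depends only on $\alpha$. Then w.h.p. PGD from the flat start satisfies, for all $t\ge0$,*

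$$\|M^t-M^*\|_{op}+\frac d{\mu r}\|M^t-M^*\|_\infty\le C\log(2\kappa)\,(1-\alpha)^{t/2}\,\sigma_1 .$$

*Under SMC the same holds with $\log^4(2\kappa)$ in place of $\log^6(2\kappa)$, for any fixed choice of the signs.*

Theorem 1 follows from a statement that allows other starts and an overestimated rank.

**Theorem 2.** *There are $c,C,C_0>0$, depending only on $\alpha$, for which the following holds. Let $T\ge1$ be an integer and let $\operatorname{rank}(M^*)\le r$. Let $U_0,V_0$ be fixed matrices with $r$ orthonormal columns and squared row norms at most $2\mu r/d$. Assume one of the following.*

- *(A) The model is MC, $\|U^\top U_0\|_F+\|V^\top V_0\|_F\le c/T$, and $p\ge C_0T^6\mu r^2\log(2r)\log n/d$.*
- *(B) The model is SMC, $V_0=U_0$, and $p\ge C_0T^4\mu r^2\log(2r)\log n/d$.*

*Then w.h.p., simultaneously for all $\lambda\ge\sigma_1$ and all $M^0=U_0\Lambda_0V_0^\top$ with $\Lambda_0$ diagonal and $\lambda I\preceq\Lambda_0\preceq2\lambda I$,*

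$$\|M^t-M^*\|_{op}+\frac d{\mu r}\|M^t-M^*\|_\infty\le CT\,(1-\alpha)^{(1-\frac1{2T})t}\,\lambda\tag{2}$$

*for $0\le t\le T$. If $\sigma_r\ge(1-\alpha)^T\lambda$, then (2) holds for all $t\ge0$.*

#### 3.2.1 Discussion and comparison

For $\varepsilon\in(0,1/2)$, take $T=\lceil C\log(1/\varepsilon)\rceil$ and $\lambda\le3\sigma_1$ in Theorem 2. Then $\|M^T-M^*\|_{op}\le\varepsilon\sigma_1$, even if $\sigma_r=0$. Section 5.4 shows that the flat start is admissible for every $T$ allowed by the sampling condition.

| Work | Algorithm | Start | Expected number of entries |
|---|---|---|---|
| [4] | PGD | zero | $\kappa^6\mu^4r^6\,d\log d$ |
| [16], see [2] | PGD | zero | $\kappa^4\mu^2r^2\,d\log d$ |
| **Theorem 1** | **PGD** | **flat** | $\mu r^2\log(2r)\log^6(2\kappa)\,d\log d$ |
| Conjecture 1 | PGD | zero | $\mu^2r^2\,d\log d$ |
| [7] | smooth continuation | – | $\mu r\,d\log d$ |

*Table 1: Sample sizes for exact recovery when $d_1=d_2=d$, up to constants.*

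In particular, if $\mu$ and $r$ are bounded and $\kappa$ is any fixed power of $d$, then $d\,\mathrm{polylog}(d)$ entries suffice for PGD. The first two bounds in the table are vacuous once $\kappa\ge d^{1/4}$.

## 4 Iterative procedures with data-dependent coefficients

Let $\mathcal H_\Omega=\mathcal I-p^{-1}\Pi_\Omega$ and $a=1-\alpha$. Then (1) reads

$$M^{t+1}=\mathcal P_r\big(aM^t+\alpha M^*+\alpha\mathcal H_\Omega(M^t-M^*)\big).\tag{3}$$

### 4.1 The role of the start

Drop the last term of (3), and suppose that $M^*$ and $M^0=\lambda U_0U_0^\top$ are positive semidefinite, with $\lambda\ge\sigma_1$. Adding $\alpha M^*$ cannot decrease an eigenvalue, so $\sigma_r(M^t)\ge a^t\lambda$. On the orthogonal complement of $U$ we have $M^t\preceq a^t\lambda I$. Hence the part discarded in forming $M^t$ has norm at most $a^t\lambda$, and

$$\|M^t-M^*\|_{op}\le(t+1)a^t\lambda\le(t+1)\,\sigma_r(M^t).$$

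The error is comparable to the smallest singular value of the iterate, whatever the spectrum of $M^*$. After $O(\log\kappa)$ steps, $M^*$ itself keeps $\sigma_r(M^t)$ large.

Two things are needed to turn this into a proof. For rectangular matrices, $aM^t$ and $\alpha M^*$ could cancel. We exclude this with a Bregman divergence of the nuclear norm, which decreases under both averaging with $M^*$ and truncation. We also need the dropped term to be a small multiple of the error, although $M^t$ depends on $\Omega$. The next result provides this.

### 4.2 A norm in which the sampling error contracts

Call $F\in\mathbb R^{n\times k}$ a *frame* if $\|F\|_{op}\le1$ and $\|F\|_{2,\infty}^2\le\nu$, where $\nu\ge2/n$.

**Proposition 1.** *Let $\Omega\subset[n]^2$ be sampled symmetrically as in Model 2, and let $F$ be a fixed frame. Suppose that*

$$\rho:=C_1\sqrt{k\nu\log(2k)\log n/p}\le1,$$

*where $C_1$ is a large universal constant. With probability at least $1-n^{-10}$, there are a subspace $\mathcal V\subset\mathbb R^n$ and, for each number of columns, a norm $|\cdot|$ on the matrices with columns in $\mathcal V$, with the following properties.*

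1. *$F$ has columns in $\mathcal V$ and $|F|\le1$. Moreover $|ZG|\le|Z|\,\|G\|_{op}$ for every matrix $G$.*
2. *$\|Z\|_{op}\le|Z|$ and $\|Z\|_{2,\infty}\le\sqrt\nu\,|Z|$.*
3. *If $L,R,Z$ have columns in $\mathcal V$ and $E=\mathcal H_\Omega(LR^\top)$, then $EZ$ has columns in $\mathcal V$, and*
$$\|E\|_{op}\le\rho|L||R|,\qquad\max\{|EZ|,\|EZ\|_F\}\le\rho|L||R||Z|.$$

The norm depends on $\Omega$. The matrix $G$ in the first property is arbitrary, so it can encode whichever singular directions $\mathcal P_r$ retains. Once the event of Proposition 1 holds, the analysis of PGD is deterministic and needs no spectral gap.

## 5 Proof of Theorems 1 and 2

**Proof outline.** Section 5.1 defines three measures of error and records how one step changes them. Sections 5.2 and 5.3 prove Theorem 2 by induction on $t$. Section 5.4 deduces Theorem 1.

### 5.1 Preliminaries

Under MC, identify each $d_1\times d_2$ matrix $X$ with the $n\times n$ matrix $\left(\begin{smallmatrix}0&X\\0&0\end{smallmatrix}\right)$. Extend $\Omega$ by reflection and by independent symmetric samples in the two diagonal blocks. This leaves the iterates unchanged. In both models we may therefore assume that the matrices are $n\times n$ and that $\Omega$ is symmetric.

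Apply Proposition 1 with $\nu=2\mu r/d$, $k=4r$ and $F=\frac12[U,V,U_0,V_0]$, padded with zero columns if necessary. We work on the resulting event, where $|U|,|V|,|U_0|,|V_0|\le2$. Taking $C_0$ large makes $\rho T^3$ in case (A), and $\rho T^2$ in case (B), smaller than any prescribed constant.

**Two derived norms.** For an $n\times n$ matrix $D$, let $[D]$ be the infimum of $\sum_j|L_j||R_j|$ over finite decompositions $D=\sum_jL_jR_j^\top$. Proposition 1 gives

$$\|D\|_{op}\le[D],\qquad\|D\|_\infty\le\nu[D].\tag{4}$$

Let $|Z|_U=\inf_G|Z-UG|$, and define $|Z|_V$ likewise. These are seminorms, and $|ZG|_U\le|Z|_U\|G\|_{op}$. Since $|Z|\le|Z-UG|+2\|G\|_{op}$ and $\|G\|_{op}\le\|Z\|_{op}+|Z-UG|$, we have

$$|Z|\le3|Z|_U+2\|Z\|_{op},\tag{5}$$

and the same with $V$ in place of $U$.

**Matching the two sides.** We fix an orthogonal matrix $J$ such that

$$JV=U,\qquad\|U_0-JV_0\|_F\le2c/T.\tag{6}$$

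In case (B), take $J=I$. In case (A), let $\tilde U_0$ be the polar factor of $(I-UU^\top)U_0$. It has orthonormal columns orthogonal to $U$, and $\|\tilde U_0-U_0\|_F\le2\|U^\top U_0\|_F$. Define $\tilde V_0$ in the same way, and let $J$ map $[V,\tilde V_0]$ to $[U,\tilde U_0]$.

**Measures of error.** If $X=U_X\Lambda V_X^\top$ is a compact SVD, call $L=U_X\Lambda^{1/2}$ and $R=V_X\Lambda^{1/2}$ its *balanced factors*. Define

$$b(X)=\|L-JR\|_F,\qquad z(X)=\max\{|L|_U,|R|_V\},\qquad g(X)=[X-M^*].$$

Expanding the square gives $b(X)^2=2(\|X\|_{nuc}-\langle J,X\rangle)$. This function is convex and vanishes at $M^*$, so

$$b(aX+\alpha M^*)\le\sqrt a\,b(X).\tag{7}$$

In the next two lemmas, $X$ has rank $r$ and the numbers $b=b(X)$, $z=z(X)$, $g=g(X)$ are finite. We set

$$Y=aX+\alpha M^*,\qquad E=\alpha\mathcal H_\Omega(X-M^*),\qquad\xi=\rho g.$$

By Proposition 1 and the symmetry of $\Omega$,

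$$\|E\|_{op}\le\xi,\qquad|EZ|,\ |E^\top Z|,\ \|EZ\|_F,\ \|E^\top Z\|_F\le\xi|Z|.\tag{8}$$

**Lemma 1.** *The singular values of $Y$ satisfy:*

1. *$\sigma_r(Y)\ge a(s-b\sqrt s)$ whenever $b^2\le s\le\sigma_r(X)$;*
2. *$\sigma_r(Y)\ge\alpha\sigma_r-b^2/4$;*
3. *$\sigma_{r+1}(Y)\le(z+b)^2$.*

**Lemma 2.** *For each $c_0>0$ there are $c_1,C_2>0$ with the following property. Suppose that $\tau>0$ satisfies*

$$\sigma_r(Y+E)\ge c_0\tau,\qquad b\le\sqrt\tau,\qquad z\le3\sqrt\tau,\qquad\xi\le c_1\tau.$$

*Then $X_+=\mathcal P_r(Y+E)$ satisfies*

$$b(X_+)\le\sqrt a\,b+C_2\frac\xi{\sqrt\tau},\qquad z(X_+)\le\sqrt a\,z+C_2\Big(b+\frac\xi{\sqrt\tau}\Big),\qquad g(X_+)\le ag+C_2\tau.$$

Both lemmas are proved in Appendix A.

### 5.2 Induction hypothesis and base case

Set $\beta=a^{1-1/(2T)}$ and $\lambda_t=\beta^t\lambda$. For some $c_2>0$ depending only on $\alpha$,

$$\min\{\beta-a,\ \sqrt\beta-\sqrt a\}\ge c_2/T,\qquad a^t\lambda\le\lambda_t\le a^{t-1/2}\lambda\quad\text{for }t\le T.\tag{9}$$

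Let $c_0=\alpha a^{3/2}/2$, and take $c_1,C_2$ from Lemma 2. We then choose, in this order, $\Gamma=\max\{12,C_2/c_2\}$, a small constant $\gamma>0$, the constant $c=\gamma/3$ in (A), and a large $C_0$. The induction hypothesis is

$$
\begin{aligned}
\text{(singular value bound)}\quad&\sigma_r(M^t)\ge s_t:=\Big(1-\frac t{2T}\Big)a^t\lambda\quad\text{if }t\le T,&&\text{(10a)}\\
\text{(balance)}\quad&b(M^t)\le(\gamma/T)\sqrt{\lambda_t},&&\text{(10b)}\\
\text{(subspace error)}\quad&z(M^t)\le3\sqrt{\lambda_t},&&\text{(10c)}\\
\text{(total error)}\quad&g(M^t)\le\Gamma T\lambda_t.&&\text{(10d)}
\end{aligned}
$$

We also require that $M^t$ have rank $r$, and in case (B) that it be positive semidefinite. By (4), the bound (10d) implies (2).

For $t=0$, (10a) holds by assumption. By (6), $b(M^0)\le2c\sqrt{2\lambda}/T$, which gives (10b). Finally, $z(M^0)\le2\sqrt{2\lambda}$ and $g(M^0)\le8\lambda+4\sigma_1\le12\lambda$.

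### 5.3 Induction step

Assume the hypothesis at time $t$, and suppose that $t<T$ or $\sigma_r\ge a^T\lambda$. Take $X=M^t$, so that $M^{t+1}=\mathcal P_r(Y+E)$ by (3). By (10d), $\xi\le\Gamma\rho T\lambda_t$.

#### 5.3.1 Singular value bound

Suppose first that $t<T$. For small $\gamma$ we have $b^2\le s_t\le\lambda_t$. Lemma 1(1), Weyl's inequality and (9) give

$$\sigma_r(Y+E)\ge as_t-(\gamma+\Gamma\rho T^2)\frac{\lambda_t}T\ge as_t-\frac{a^{t+1}\lambda}{2T}=s_{t+1},$$

provided that $\gamma+\Gamma\rho T^2\le a^{3/2}/2$. This is (10a) at time $t+1$. Also $s_{t+1}\ge a^{t+1}\lambda/2\ge c_0\lambda_t$.

Suppose next that $t\ge T$. Then $\sigma_r\ge a^T\lambda\ge\sqrt a\,\lambda_t$. For small $\gamma$ and $\rho T$, Lemma 1(2) gives

$$\sigma_r(Y+E)\ge(\alpha\sqrt a-\gamma^2-\Gamma\rho T)\lambda_t\ge c_0\lambda_t.$$

In both cases $M^{t+1}$ has rank $r$, and Lemma 2 applies with $\tau=\lambda_t$.

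#### 5.3.2 Balance

In case (A), Lemma 2 and (9) give

$$b(M^{t+1})\le\frac\gamma T\Big(\sqrt a+\frac{C_2\Gamma\rho T^3}{\gamma T}\Big)\sqrt{\lambda_t}\le\frac\gamma T\sqrt{\lambda_{t+1}},$$

provided that $C_2\Gamma\rho T^3\le c_2\gamma$.

In case (B), $Y$ is positive semidefinite and $E$ is symmetric. The negative eigenvalues of $Y+E$ have magnitude at most $\xi<\sigma_r(Y+E)$. Hence $M^{t+1}$ is positive semidefinite and $b(M^{t+1})=0$.

#### 5.3.3 Subspace error and total error

If $C_2(\gamma+\Gamma\rho T^2)\le3c_2$, then Lemma 2 and (9) give

$$z(M^{t+1})\le\Big(3\sqrt a+\frac{C_2(\gamma+\Gamma\rho T^2)}T\Big)\sqrt{\lambda_t}\le3\sqrt{\lambda_{t+1}}.$$

Since $C_2\le c_2\Gamma$, they also give

$$g(M^{t+1})\le(a\Gamma T+C_2)\lambda_t\le\Gamma T\lambda_{t+1}.$$

This completes the induction. The event used does not depend on $\lambda$ or $\Lambda_0$, so Theorem 2 follows. ∎

### 5.4 The flat start

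Let $T$ satisfy the sampling condition of Theorem 2. Each group in Definition 2 has at least $d/(2r)$ members, so $U_0$ and $V_0$ satisfy the row norm condition.

Each entry of $U^\top U_0$ is a weighted sum of independent signs, and the variances of these entries add up to at most $2r^2/d$. The same is true of $V^\top V_0$. By Hoeffding's inequality and a union bound, with probability at least $1-n^{-10}$,

$$\|U^\top U_0\|_F+\|V^\top V_0\|_F\le Cr\sqrt{\log n/d}\le c/T.$$

The last step uses $p\le1$ and the sampling condition. We condition on the signs. In case (B) this step is not needed.

On the event of Section 5.1, $\|\mathcal H_\Omega(M^*)\|_{op}\le4\rho\sigma_1\le\sigma_1/2$. The scale in Definition 2 therefore satisfies $\sigma_1\le\lambda\le3\sigma_1$, and Theorem 2 applies to it.

For Theorem 1, take $T=\lceil\log(3\kappa)/\log(1/a)\rceil\le C\log(2\kappa)$. Then $a^T\lambda\le\sigma_r$, so (2) holds for all $t$. Since $1-\frac1{2T}\ge\frac12$, the theorem follows. ∎

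## 6 Proof of Proposition 1

### 6.1 Preliminaries

Let $h_{ij}=1-p^{-1}\mathbf 1\{(i,j)\in\Omega\}$ and $H_i=\operatorname{diag}(h_{i1},\dots,h_{in})$. The operator $\mathcal H_\Omega$ multiplies entrywise by $h$, so

$$\big(\mathcal H_\Omega(LGR^\top)Z\big)_{i\cdot}=L_{i\cdot}\,G\,(R^\top H_iZ).\tag{11}$$

Fix an orthonormal basis $f_1,\dots,f_n$ of $\mathbb R^n$ with entries bounded by $\sqrt{2/n}$, such as the discrete cosine basis. The matrices $F_l=f_le_1^\top\in\mathbb R^{n\times k}$ are frames, which we call *auxiliary*.

We define *terms* recursively. The frames $F,F_1,\dots,F_n$ are terms. If $L,R,Z$ are terms and $G\in\mathbb R^{k\times k}$ has $\|G\|_{op}\le1$, then $\mathcal H_\Omega(LGR^\top)Z$ is a term. A term is thus a ternary tree, with frames at its leaves and *coefficients* $G$ at its internal nodes. Its value is an $n\times k$ matrix.

The *degree* of a term $S$ is its number of internal nodes. The term is *pure* if it has no auxiliary leaf. If it has $u$ auxiliary leaves, its *weight* is $w(S)=\rho^{\deg S}n^u$. We will show that, on one event,

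$$\|R^\top H_iZ\|_{op}\le\frac\rho{\sqrt k}\,w(R)\,w(Z)\qquad\text{for all terms }R,Z\text{ and all }i.\tag{12}$$

The probabilistic input is the following lemma, proved in Appendix B.

**Lemma 3.** *Consider a tree with root $0$ and other vertices $1,\dots,N$, and let $v^-$ be the parent of $v$. For each $v\ge1$, let $B_v(j)=A_v^\top e_je_j^\top A_v'$, where $A_v,A_v'$ are fixed frames. Fix $j_0\in[n]$ and set*

$$\Phi=\sum_{j_1,\dots,j_N}\Big(\prod_{v=1}^Nh_{j_{v^-}j_v}\Big)\,B_1(j_1)\otimes\cdots\otimes B_N(j_N).$$

*If $q\ge1$ is an integer with $2qN\nu\le p$, then $\mathbb E\|\Phi\|_{op}^{2q}\le k^N(32qN\nu/p)^{qN}$.*

### 6.2 Separating the coefficients from the sample

Let $R,Z$ be terms and $N=\deg R+\deg Z+1$. Together they have $2N$ leaves and $N-1$ coefficients. We claim that

$$\|R^\top H_iZ\|_{op}\le k^{(N-1)/2}\|\Phi\|_{op},\tag{13}$$

where $\Phi$ is as in Lemma 3 and does not depend on the coefficients.

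Define the *head* and *tail* leaves of a term as follows. A leaf is its own head and tail. The term $\mathcal H_\Omega(L'GR'^\top)Z'$ has the head of $L'$ and the tail of $Z'$. Its entries are

$$\sum_{j'}\sum_{y,y'}h_{jj'}\,L'_{jy}\,G_{yy'}\,R'_{j'y'}\,Z'_{j'y''},\qquad j\in[n],\ y''\in[k].$$

By induction, the row index of a term is the row index of its head, and its column index is that of its tail.

For unit vectors $x,x'$, expand $x^\top R^\top H_iZx'=\sum_jh_{ij}(Rx)_j(Zx')_j$ completely by this formula. There are $N$ row indices of summation. Each is attached by one factor $h$ to an earlier index, so they form a tree rooted at $i$. Each of them is the row index of exactly two leaves, and we join these two leaves by a *row link*. Each coefficient contracts the column indices of two leaves, and we join these by a *coefficient link*. The two remaining column indices are contracted with $x$ and $x'$.

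The links inside a term form a path from its head to its tail through all its leaves. Indeed, for $\mathcal H_\Omega(L'GR'^\top)Z'$ the path runs through $L'$, along a coefficient link, backwards through $R'$, along a row link, and through $Z'$. The heads of $R$ and $Z$ are joined by a row link, so all $2N$ leaves lie on one path.

Color the leaves red and blue along this path, changing color exactly at the row links. For the row index $j_v$, let $A_v$ be the red leaf and $A_v'$ the blue leaf that carry it. This defines $\Phi$, with $j_0=i$. Its rows are indexed by the column indices of the red leaves, and its columns by those of the blue leaves.

Each coefficient involves leaves of one color. Hence $x^\top R^\top H_iZx'=\zeta^\top\Phi\zeta'$, where $\zeta$ and $\zeta'$ are tensor products of vectorized coefficients and of $x,x'$, each used once. Therefore $\|\zeta\|_2\|\zeta'\|_2=\prod\|G\|_F\le k^{(N-1)/2}$, which proves (13).

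### 6.3 Terms of logarithmic degree

Let $K=\lceil2\log_2n\rceil$. For $N\le3K$, take $q=\lceil K/N\rceil+\lceil\log_2k\rceil$. Then

$$\tfrac12(K+N)\le qN\le C\log(2k)\log n,\qquad k^N\le2^{qN}.$$

Since $\rho\le1$, Lemma 3 applies. If $R$ and $Z$ have $u$ auxiliary leaves in total, Markov's inequality gives, for large $C_1$,

$$\mathbb P\Big(\|\Phi\|_{op}>\Big(\frac\rho{2\sqrt k}\Big)^Nn^u\Big)\le\Big(\frac{256\,k\,qN\nu}{p\rho^2}\Big)^{qN}n^{-2u}\le2^{-10(K+N)}n^{-2u}.$$

Listed in prefix order, the two trees form a string of fewer than $3N$ symbols of three kinds: internal node, leaf $F$, and auxiliary leaf. There are $n^u$ choices of the auxiliary leaves and $n$ choices of $i$. The total failure probability is at most $n\sum_{N\ge1}27^N2^{-10(K+N)}\le n^{-19}$. Outside this event, (13) gives, for all choices of the coefficients,

$$\|R^\top H_iZ\|_{op}\le2^{-N}\frac\rho{\sqrt k}\,w(R)w(Z)\qquad\text{whenever }N\le3K.\tag{14}$$

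Every leaf has Frobenius norm at most $\sqrt k$. By (11), (14) and induction on the degree,

$$\|S\|_F\le2^{-\deg S}w(S)\qquad\text{whenever }1\le\deg S\le3K.\tag{15}$$

### 6.4 Terms of arbitrary degree

We prove (12) by induction on $N$. For $N\le3K$ it follows from (14). Otherwise $R$ or $Z$ has degree at least $K$. Let $S$ be a minimal subterm of degree at least $K$, so that $\deg S\le3K$. Write

$$S=\sum_{l=1}^nF_lG_l,\qquad G_l=e_1f_l^\top S.$$

By (15), $\|G_l\|_{op}\le2^{-K}w(S)$.

Substitute this sum for $S$. In each summand, the right factor $G_l$ moves up the tree until it merges with a coefficient or multiplies the whole of $R$ or $Z$. After factoring out its norm, we are left with a pair of terms of smaller total degree, whose weights have product $w(R)w(Z)\,n/w(S)$. The induction hypothesis gives

$$\|R^\top H_iZ\|_{op}\le n^22^{-K}\frac\rho{\sqrt k}\,w(R)w(Z).$$

Since $n^22^{-K}\le1$, this proves (12).

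### 6.5 Constructing the norm

Let $\ell_i=\|F_{i\cdot}\|_2$. By (11), (12) and induction, every pure term $S$ of positive degree satisfies

$$\|S_{i\cdot}\|_2\le\ell_i\,\rho^{\deg S}/\sqrt k,\qquad\text{and hence}\qquad\|S\|_F\le\rho^{\deg S}.\tag{16}$$

Let $\mathcal V$ be the span of the columns of all pure terms. For $Z$ with columns in $\mathcal V$, define

$$|Z|=\inf\Big\{\sum_j\rho^{\deg S_j}\|G_j\|_{op}:\ Z=\sum_jS_jG_j\text{ is a finite sum with pure terms }S_j\Big\}.$$

Property 1 is immediate. By (16) and $\|F\|_{op}\le1$, we have $\|Z\|_{op}\le|Z|$ and $\|Z_{i\cdot}\|_2\le\ell_i|Z|$. This proves Property 2 and shows that $|\cdot|$ is a norm.

For Property 3, insert decompositions of $L,R,Z$. Then $EZ$ is a sum of matrices $\mathcal H_\Omega(SGG'^\top S'^\top)S''G''$. Each is $\|G\|_{op}\|G'\|_{op}$ times a pure term of degree $1+\deg S+\deg S'+\deg S''$, multiplied by $G''$. This bounds $|EZ|$, and (16) gives the same bound for $\|EZ\|_F$.

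Finally, for unit vectors $x,y$, the row bounds give

$$x^\top Ey=\sum_{i,j:\ \ell_i\ell_j>0}h_{ij}\ell_i\ell_j\Big\langle\frac{x_iL_{i\cdot}}{\ell_i},\frac{y_jR_{j\cdot}}{\ell_j}\Big\rangle\le\|\mathcal H_\Omega(\ell\ell^\top)\|_{op}\,|L||R|.$$

The matrix $\mathcal H_\Omega(\ell\ell^\top)$ is a sum of independent centered symmetric matrices of norm at most $\nu/p$. Its variance parameter is at most $\max_i\ell_i^2\|\ell\|_2^2/p\le k\nu/p$. By Lemma 4, its norm is at most $\rho$ with probability at least $1-n^{-11}$. This completes the proof. ∎

## Appendix A: Proof of Lemmas in Section 5

### A.1 Proof of Lemma 1

Let $L,R$ be the balanced factors of $X$. For a unit vector $v$, writing $L=JR+(L-JR)$ gives

$$\big|(Jv)^\top Xv-\|R^\top v\|_2^2\big|\le b\,\|R^\top v\|_2.\tag{17}$$

Also $(Jv)^\top M^*v=v^\top V\Sigma V^\top v\ge0$, and $\|Yv\|_2\ge(Jv)^\top Yv$.

For part 1, let $v$ lie in the $r$-dimensional range of $R$. Then $\|R^\top v\|_2\ge\sqrt s\ge b$, so (17) gives $\|Yv\|_2\ge a(s-b\sqrt s)$.

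For part 2 we may assume $\sigma_r>0$. By (17), $(Jv)^\top Xv\ge-b^2/4$ for all unit $v$. For $v$ in the range of $V$, this gives $\|Yv\|_2\ge\alpha\sigma_r-b^2/4$.

For part 3, let $v$ be orthogonal to $V$. Then $M^*v=0$ and $\|R^\top v\|_2\le|R|_V\le z$, so $(Jv)^\top Yv\le z(z+b)$. Let $\hat R$ be the right balanced factor of $Y$ and $x=\|\hat R^\top v\|_2$. By (7), the inequality (17) applied to $Y$ gives $(Jv)^\top Yv\ge x^2-bx$. Hence $x\le z+b$. These vectors $v$ fill a subspace of codimension at most $r$, so $\sigma_{r+1}(Y)=\sigma_{r+1}(\hat R\hat R^\top)\le(z+b)^2$. ∎

### A.2 Proof of Lemma 2

In this proof, constants depend only on $c_0$. Let $X_+=U_+\Lambda_+V_+^\top$ have balanced factors $L_+,R_+$. Set

$$s=\sigma_r(Y+E),\quad b_+=b(X_+),\quad z_+=z(X_+),\quad Q=I-U_+U_+^\top,\quad Q'=I-V_+V_+^\top.$$

The row and column spaces of $Y$ lie in $\mathcal V$, and both $E$ and $E^\top$ preserve $\mathcal V$. So $Y+E$ is block diagonal with respect to $\mathcal V\oplus\mathcal V^\perp$. Its second block has norm at most $\xi<s$ when $c_1<c_0$. The columns of $U_+$ and $V_+$ therefore lie in $\mathcal V$, and $\omega:=\max\{|U_+|,|V_+|\}$ is finite.

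**Bounding $b_+$.** Let $E'=E-QEQ'$. Since $Y+E=X_++Q(Y+E)Q'$, we have

$$Y+E'=X_++QYQ'.\tag{18}$$

Moreover $E'=U_+(E^\top U_+)^\top+Q(EV_+)V_+^\top$. Using (8), and expanding $Q$ for the second bound, we get

$$\|E'\|_F\le2\xi\omega,\qquad[E']\le3\xi\omega^2.\tag{19}$$

Let $\varphi(x)=\min\{x/\sqrt s,\sqrt x\}$ for $x\ge0$, and $\varphi(x)=0$ for $x<0$. This function is $s^{-1/2}$-Lipschitz. For a matrix $W$ with singular triplets $(\theta_i,x_i,y_i)$, define

$$\Psi(W)=\Big(\sum_i\varphi(\theta_i)^2\|x_i-Jy_i\|_2^2\Big)^{1/2}=\sqrt2\,\Big\|[I,-J]\;\varphi\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}\Big\|_F.$$

By Lemma 5, $\Psi$ is $\sqrt{8/s}$-Lipschitz in the Frobenius norm. Since $\varphi(\theta)^2\le\theta$, we have $\Psi(Y)\le b(Y)$. By (18), the singular triplets of $X_+$ are among those of $Y+E'$. Their singular values are at least $s$, where $\varphi(\theta)^2=\theta$, so $b_+\le\Psi(Y+E')$. With (7) and (19), this gives

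$$b_+\le\sqrt a\,b+6\xi\omega/\sqrt s.\tag{20}$$

**Bounding $z_+$.** Write $Y=\tilde L\tilde R^\top$, where

$$\tilde L=[\sqrt a\,L,\ \sqrt\alpha\,U\Sigma^{1/2}],\qquad\tilde R=[\sqrt a\,R,\ \sqrt\alpha\,V\Sigma^{1/2}].$$

Then $\|\tilde L-J\tilde R\|_{op}\le b$ and $|\tilde L|_U,|\tilde R|_V\le\sqrt a\,z$. Put $G=\tilde R^\top V_+\Lambda_+^{-1/2}$ and $G'=\tilde L^\top U_+\Lambda_+^{-1/2}$. The singular vector equations become

$$L_+=\tilde LG+EV_+\Lambda_+^{-1/2},\qquad R_+=\tilde RG'+E^\top U_+\Lambda_+^{-1/2}.\tag{21}$$

We show that $G$ is nearly a contraction. Let $y$ be a unit vector and $v=V_+\Lambda_+^{-1/2}y$. Then $\|v\|_2\le s^{-1/2}$, $Gy=\tilde R^\top v$, $(Y+E)v=L_+y$ and $v^\top R_+y=1$. Therefore

$$
\begin{aligned}
\|Gy\|_2^2&=(Jv)^\top J\tilde R\,Gy\\
&=(Jv)^\top L_+y-(Jv)^\top Ev-(Jv)^\top(\tilde L-J\tilde R)Gy\\
&\le1+\frac{b_+}{\sqrt s}+\frac\xi s+\frac b{\sqrt s}\|Gy\|_2.
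\end{aligned}
$$

If $\|Gy\|_2\ge1$, divide by it. The same argument applied to the transposed matrices, with $J^\top$ in place of $J$, handles $G'$. Thus

$$\chi:=\max\{\|G\|_{op},\|G'\|_{op}\}\le1+\frac{b+b_+}{\sqrt s}+\frac\xi s.\tag{22}$$

By (21), (8) and (5),

$$z_+\le\sqrt a\,z\chi+\xi\omega/\sqrt s,\qquad\omega\le3z_+/\sqrt s+2.\tag{23}$$

Substituting (20) and (22) into (23) and using the assumptions gives $\omega\le C+Cc_1\omega$. As $\omega$ is finite, a small $c_1$ gives $\omega\le C$. Now (20) is the stated bound on $b_+$. Next, (22) gives $\chi\le1+Cb/\sqrt\tau+C\xi/\tau$, and (23) is then the stated bound on $z_+$. In particular, $\chi\le C$ and $z_+\le C\sqrt\tau$.

**Bounding $g(X_+)$.** By (18),

$$X_+-M^*=a(X-M^*)+E'-(Q\tilde L)(Q'\tilde R)^\top.$$

In view of (19), it suffices to prove $|Q\tilde L|,|Q'\tilde R|\le C\sqrt\tau$. By symmetry we treat the first.

Since $Q\tilde L=\tilde L-L_+G'^\top$, we have $|Q\tilde L|_U\le z+z_+\chi\le C\sqrt\tau$. Let $u$ be a unit vector orthogonal to $U_+$, and let $x=\|\tilde L^\top u\|_2$. By Lemma 1(3),

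$$\|Y^\top u\|_2\le\sigma_{r+1}(Y+E)+\xi\le(z+b)^2+2\xi\le C\tau.$$

Hence

$$x^2=u^\top YJ^\top u+u^\top\tilde L(\tilde L-J\tilde R)^\top u\le C\tau+bx,$$

and so $\|Q\tilde L\|_{op}\le C\sqrt\tau$. The claim follows from (5). ∎

## Appendix B: Proof of Lemma 3

Let $m=2qN$. We bound $\|\Phi\|_{op}^{2q}$ by $\operatorname{tr}(\Phi\Phi^\top)^q$. Gluing $2q$ copies of the tree at the root gives a tree on $\{0,1,\dots,m\}$ with $m$ edges, and

$$\operatorname{tr}(\Phi\Phi^\top)^q=\sum_{j_1,\dots,j_m}\Big(\prod_{v=1}^mh_{j_{v^-}j_v}\Big)\operatorname{tr}\big(\Theta_1(j_1)\cdots\Theta_m(j_m)\big).$$

Each $\Theta_v(j)$ acts on $(\mathbb R^k)^{\otimes N}$, as some $B_{v'}(j)$ or its transpose on one factor and as the identity on the others. The definition of a frame gives

$$\Big\|\sum_j\Theta_v(j)\Big\|_{op}\le1,\qquad\|\Theta_v(j)\|_{op},\ \Big\|\sum_j\Theta_v(j)\Theta_v(j)^\top\Big\|_{op},\ \Big\|\sum_j\Theta_v(j)^\top\Theta_v(j)\Big\|_{op}\le\nu.\tag{24}$$

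For a partition $\pi$ of $\{0,\dots,m\}$ with $|\pi|$ blocks, set $\operatorname{ex}(\pi)=m+1-|\pi|$. Let $S(\pi)$ be the sum of the traces over the labelings $(j_v)$ that are constant on each block, with $j_0$ fixed. Let $S_=(\pi)$ be the same sum restricted to labelings that give different blocks different labels.

**Deterministic sums.** We claim that $|S(\pi)|\le k^N\nu^{\operatorname{ex}(\pi)}$. We write the constrained sum of the products $\Theta_1(j_1)\cdots\Theta_m(j_m)$ as a single product of $m$ operators.

- A vertex $v\ge1$ in the block of the root contributes $\Theta_v(j_0)$, of norm at most $\nu$.
- Any other vertex that forms a singleton contributes $\sum_j\Theta_v(j)$, of norm at most $1$.
- Each remaining block receives an extra tensor factor $\mathbb R^n$, present between its first and last members. The first member contributes $\sum_j\Theta_v(j)\otimes e_j^\top$. Each middle member contributes $\sum_j\Theta_v(j)\otimes e_je_j^\top$. The last contributes $\sum_j\Theta_v(j)\otimes e_j$.

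Every operator acts as the identity on the other extra factors present at its position. In the product, the extra factors force the labels in each block to agree. By (24), the operators in the third case have norms at most $\sqrt\nu$, $\nu$ and $\sqrt\nu$. A block of size $l$ thus contributes at most $\nu^{l-1}$. Taking the trace costs a factor $k^N$, which proves the claim.

We have $S(\pi)=\sum_{\pi'\ge\pi}S_=(\pi')$, where $\pi'$ runs over the coarsenings of $\pi$. Möbius inversion, Lemma 6 and $m\nu\le1$ give

$$|S_=(\pi)|\le k^N\nu^{\operatorname{ex}(\pi)}\prod_{l=1}^{|\pi|-1}(1+l\nu)\le2^mk^N\nu^{\operatorname{ex}(\pi)}.$$

**Expectations.** All labelings counted by $S_=(\pi)$ give the same value of $\mathbb E\prod_vh_{j_{v^-}j_v}$. Suppose that the $m$ edges produce $u$ distinct unordered pairs of labels, loops included. The expectation vanishes unless each pair occurs at least twice, and then $u\le m/2$. Since $\mathbb E|h_{ij}|^l\le p^{1-l}$ for $l\ge2$, its absolute value is at most $p^{u-m}$.

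The image of the tree is connected, so $|\pi|\le u+1$. Hence $\operatorname{ex}(\pi)\ge m-u\ge m/2$. Using $m\nu\le p\le1$, we obtain

$$\mathbb E\operatorname{tr}(\Phi\Phi^\top)^q\le2^mk^N\sum_{\operatorname{ex}(\pi)\ge m/2}\Big(\frac\nu p\Big)^{\operatorname{ex}(\pi)}\le2^mk^N\Big(\frac{m\nu}p\Big)^{m/2}\sum_\pi m^{-\operatorname{ex}(\pi)}.$$

Build $\pi$ by inserting $1,\dots,m$ in order. Each element either opens a block, or joins one of at most $m$ blocks and raises $\operatorname{ex}(\pi)$ by one. The last sum is therefore at most $2^m$. The total is at most $k^N(16m\nu/p)^{m/2}$, as claimed. ∎

## Appendix C: Auxiliary lemmas

**Lemma 4 (Matrix Bernstein [15]).** *Let $W_l$ be independent centered symmetric $n\times n$ matrices with $\|W_l\|_{op}\le B$ and $\|\sum_l\mathbb EW_l^2\|_{op}\le v$. Then for $x>0$,*

$$\mathbb P\Big(\Big\|\sum_lW_l\Big\|_{op}\ge x\Big)\le2n\exp\Big(-\frac{x^2}{2v+2Bx/3}\Big).$$

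**Lemma 5.** *If $\varphi$ is $L$-Lipschitz and $A,B$ are symmetric, then $\|\varphi(A)-\varphi(B)\|_F\le L\|A-B\|_F$.*

*Proof.* Let $(a_i,u_i)$ and $(b_j,v_j)$ be orthonormal eigensystems of $A$ and $B$. Then $u_i^\top(\varphi(A)-\varphi(B))v_j=(\varphi(a_i)-\varphi(b_j))\,u_i^\top v_j$, which is at most $L|u_i^\top(A-B)v_j|$ in absolute value. Sum the squares. ∎

**Lemma 6 (Partition lattice [14, Section 3.10]).** *Let $\mathrm{Mob}$ be the Möbius function of the lattice of partitions of a finite set. For every partition $\pi$ and $x\ge0$,*

$$\sum_{\pi'\ge\pi}|\mathrm{Mob}(\pi,\pi')|\,x^{|\pi|-|\pi'|}=\prod_{l=1}^{|\pi|-1}(1+lx).$$
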